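# Re-solving Single-Unit Dispatch Problems with Ramping Constraints: Sublinear Algorithms and Conditional Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how quickly the single-unit Economic Dispatch (ED) problem with ramping constraints can be re-solved after the data of one of its $n$ periods change. For integer data and convex costs with a bounded number of quadratic pieces, we give a deterministic algorithm that processes a change, or solves (ED) on any subinterval, in time $\tilde O(n^{2/3})$. Requested power outputs are exact. Optimal values are exact for piecewise-linear costs and have any prescribed accuracy otherwise. Under the combinatorial 4-clique hypothesis, no combinatorial algorithm improves the exponent $2/3$, or our trade-off between update and query time. This holds even if ramp limits are constant, costs have two linear pieces and only prices change. For linear costs we obtain $\tilde O(n^{1/2})$, and this exponent is optimal among all algorithms under the Online Matrix-Vector hypothesis.

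**Keywords:** *Economic Dispatch, Ramping Constraints, Re-optimization, Conditional Lower Bounds*

## 1 Introduction

The single-unit Economic Dispatch problem $(ED_{hk})$ asks for the cheapest output profile of a generating unit that is on during the periods $h,\dots,k$ of a horizon of length $n$. Consecutive outputs are linked by *ramping constraints*. The optimal values of these problems are the node costs of the dynamic program for the Single-Unit Commitment problem (1UC).

Frangioni and Gentile [7] showed that related dispatch problems can share their work. For quadratic costs they pass from $(ED_{hk})$ to $(ED_{h(k+1)})$ in $O(n)$ time, and so solve all of them, and (1UC), in $O(n^3)$. They also stress that applications solve the same unit many times under changing prices, and they suggest exploiting the previous solution. We ask how far such reuse can go. If the data of one period change, how much work is needed to solve $(ED_{hk})$ again?

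Without ramping constraints, a tree of partial sums does this in $O(\log n)$ time. With them, one change can affect every later value function in the recursion of [7], or in its piecewise-linear predecessor [6]. Later work has accelerated the solution from scratch. Guan, Pan and Zhou [8] solve (1UC) in $O(n^2)$ time once the dispatch values are known. Wuijts, van den Akker and van den Broek [15] combine and prune value functions, and observe linear scaling in experiments. Agarwal, Phillips and Sadri [1] solve Lipschitz isotonic regression, essentially a quadratic case of (ED), in $O(n\log n)$ time. We know of no earlier sublinear worst-case bound for re-solving after an arbitrary change, and of no lower bound for that task.

Our bounds on the time per operation are as follows. The model is specified in Section 2 and the two hypotheses in Section 5.

| Convex costs | Upper bound | Lower bound | Scope of the lower bound |
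|---|---|---|---|
| linear | $\tilde O(n^{1/2})$ | $n^{1/2-o(1)}$ | all algorithms, under Online Matrix-Vector |
| quadratic | $\tilde O(n^{2/3})$ | $n^{1/2-o(1)}$ | all algorithms, under Online Matrix-Vector |
| $O(1)$ linear or quadratic pieces | $\tilde O(n^{2/3})$ | $n^{2/3-o(1)}$ | combinatorial algorithms, under 4-clique |

The main algorithm rests on a two-dimensional counterpart of Proposition 1 of [7]: over $L$ periods, the optimality conditions define a map of the plane with only $O(L^2)$ affine pieces. Unlike a value function, this map remains valid when data outside those periods change.

Several ingredients are borrowed. Searching for a multiplier by forward simulation is the classical shooting method, used for storage in [4]. Our comparison of two trajectories is a form of Aubry's crossing lemma [2]. The linear case uses Hochbaum's threshold decomposition [10]. The 4-clique reduction follows the plan of Jin and Xu [11] for dynamic range mode, and counts of ordered pairs were related to triangle problems in [5].

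Section 2 formulates the problem. Section 3 analyzes the shooting procedure, and Section 4 derives the algorithms. Section 5 proves the lower bounds, and Section 6 lists what remains open.

## 2 Formulation

We use the model of [7]. Each period $t\in\{1,\dots,n\}$ has output bounds $l^t\le u^t$, start-up and shut-down bounds $\bar l^t,\bar u^t\in[l^t,u^t]$, ramp limits $\Delta^t_+,\Delta^t_->0$, and a continuous convex cost $f^t$ on $[l^t,u^t]$. Problem $(ED_{hk})$ is

$$\min\ \sum_{t=h}^k f^t(p_t)\tag{1}$$

$$l^t\le p_t\le u^t\qquad h\le t\le k\tag{2}$$

$$p_h\le\bar l^h,\qquad p_k\le\bar u^k\tag{3}$$

$$-\Delta_-^t\le p_{t+1}-p_t\le\Delta_+^t\qquad h\le t<k.\tag{4}$$

We assume that each $f^t$ has $O(1)$ pieces of degree at most two. All coefficients, breakpoints, bounds and limits are integers of absolute value at most $U$.

Two elementary facts will be useful.

- **(F1)** Constraints (4) are preserved by componentwise minima and maxima, and by adding a constant to all outputs. Since the cost is separable, a feasible problem therefore has a least optimal solution.
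- **(F2)** Replace every $p_t$ by $\lfloor p_t+\tau\rfloor$, with a common $\tau$ uniform in $[0,1)$. This preserves (4). It also preserves, in expectation, every piecewise-linear function of $p_t$ with integer breakpoints.

After preprocessing, an algorithm must handle the following operations online.

- **Update**$(t)$ replaces the data of period $t$. A *price update* only adds a linear term to $f^t$.
- **Value**$(h,k)$ returns the optimal value of $(ED_{hk})$, or reports infeasibility. The value must be exact for piecewise-linear costs, and within a prescribed $\varepsilon\in(0,1/2)$ otherwise.
- **Output**$(h,k,t)$ returns, exactly, component $t$ of the least optimal solution of a feasible $(ED_{hk})$.

We use a word RAM, and $\tilde O$ hides factors polynomial in $\log(nU/\varepsilon)$.

A *subproblem* is an interval $[h,k]$ together with a choice of which of the two constraints (3) to impose. An imposed constraint is absorbed into $u^h$ or $u^k$. We then remove the bounds by an exact penalty. Let $\pi_t$ be the projection onto $[l^t,u^t]$, let $M=7nU^3$, and put

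$$g^t(p)=f^t(\pi_t(p))+M\,|p-\pi_t(p)|.$$

On $[l^t,u^t]$, both $|f^t|$ and its Lipschitz constant are at most $3U^3$. Hence $g^t$ is convex, coercive and $M$-Lipschitz. Let $Z(h,k)$ be the minimum of $\sum_{t=h}^k g^t(p_t)$ subject to (4). The choice of end constraints is left implicit, and empty intervals have value zero.

**Proposition 1.** *If a subproblem is feasible, the penalty changes neither its optimal value nor its optimal solutions, and $Z(h,k)\le3nU^3$. Otherwise $Z(h,k)\ge4nU^3$.*

*Proof.* Let $x$ be feasible, and let $p$ satisfy (4) with largest bound violation $\omega>0$. By (F1), the vector $p'_t=\operatorname{med}\{p_t-\omega,\,x_t,\,p_t+\omega\}$ satisfies (4). It also satisfies the bounds, and $|p'_t-\pi_t(p_t)|\le\omega$. Its cost is therefore below the penalized cost of $p$ by at least $(M-3nU^3)\omega>0$.

If the subproblem is infeasible, every integer solution of (4) has total bound violation at least 1. By (F2), so does every real solution. Thus $Z(h,k)\ge M-3nU^3$. ∎

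## 3 The shooting procedure

In this section and the next, a prime on a function denotes its right derivative. The *shot* from $(p,\lambda)$ at period $m$ is defined by $p_m=p$, $\lambda_{m-1}=\lambda$ and

$$\lambda_t=\lambda_{t-1}+(g^t)'(p_t),\qquad
p_{t+1}=\begin{cases}p_t+\Delta_+^t&\text{if }\lambda_t\ge0,\\ p_t-\Delta_-^t&\text{if }\lambda_t<0.\end{cases}\tag{5}$$

Fix a subproblem on $[h,k]$. Let $G_t(p)$ be the least penalized cost of periods $t,\dots,k$ when $p_t=p$, and let $H_t=G_t-g^t$. These are convex functions, and $H_k=0$.

For $t<k$, let $q$ be the least minimizer of $G_{t+1}$. The recursion of [7], read backward in time, is

$$H_t(p)=\begin{cases}G_{t+1}(p+\Delta_+^t)&\text{if }p<q-\Delta_+^t,\\ G_{t+1}(q)&\text{if }q-\Delta_+^t\le p<q+\Delta_-^t,\\ G_{t+1}(p-\Delta_-^t)&\text{if }p\ge q+\Delta_-^t.\end{cases}\tag{6}$$

In all three cases,

$$H_t'(p)=\operatorname{med}\{G_{t+1}'(p-\Delta_-^t),\ 0,\ G_{t+1}'(p+\Delta_+^t)\}.\tag{7}$$

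Shots let us evaluate these functions without constructing them.

**Proposition 2.** *Consider the shot from $(p,\lambda)$ at period $m\in[h,k]$.*

*(i) $\lambda_k\ge0$ if and only if $\lambda+G_m'(p)\ge0$.*

*(ii) If $\lambda=-G_m'(p)$, then $\lambda_t=0$ for some $t\in[m,k]$. For the first such $t$,*

$$G_m(p)=\sum_{s=m}^t g^s(p_s)+Z(t+1,k),$$

*where the last subproblem has no start-up constraint and inherits the condition at $k$.*

*Proof.* By (5),

$$\lambda_{t-1}+G_t'(p_t)=\lambda_t+H_t'(p_t).\tag{8}$$

For $t<k$, equation (7) shows that the right side is the median of $\lambda_t$ and the two numbers

$$\lambda_t+G_{t+1}'(p_t-\Delta_-^t)\ \le\ \lambda_t+G_{t+1}'(p_t+\Delta_+^t).$$

If $\lambda_t\ge0$, this median is nonnegative exactly when the larger of the two numbers is. If $\lambda_t<0$, it is nonnegative exactly when the smaller one is. In both cases the relevant number is $\lambda_t+G_{t+1}'(p_{t+1})$. Since $H_k=0$, induction proves (i).

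For (ii), both sides of (8) vanish at $t=m$. Suppose that they vanish at $t$ and that $\lambda_t\ne0$. Then $H_t'(p_t)=-\lambda_t\ne0$, so $t<k$. The first case of (6) applies if $\lambda_t>0$, and the third if $\lambda_t<0$. Hence $H_t(p_t)=G_{t+1}(p_{t+1})$, with equal right derivatives, and both sides of (8) vanish at $t+1$.

We must therefore reach a period with $\lambda_t=0$. There $H_t'(p_t)=0$, so $H_t(p_t)=\min H_t=Z(t+1,k)$. ∎

Now consider all shots through an interval $I=[m,m']$ of length $L$. Their evolution is determined by $O(L)$ *tests*: whether $\lambda_t\ge0$, and whether $p_t\ge c$ for each breakpoint $c$ of $g^t$. A *cell* is a nonempty class of starting points $(p,\lambda)$ that give the same outcomes in all tests. Write $\Psi_I(p,\lambda)=(p_{m'+1},\lambda_{m'})$.

**Proposition 3.** *The map $\Psi_I$ is a bijection of the plane. There are $O(L^2)$ cells, each a possibly unbounded convex polygon with nonempty interior. On a cell, $\Psi_I$ is affine and $\sum_{t\in I}g^t(p_t)$ is a polynomial of degree at most two in $p$. All coefficients are integers of absolute value $(nU)^{O(1)}$.*

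*Proof.* Each half-step of (5) adds to one coordinate a function of the other, so it is bijective.

Once the outcomes are fixed, (5) gives $p_t=p+c_t$ and $\lambda_t=\lambda+a_tp+\hat c_t$. Here $a_t\ge0$, and $a_t,c_t,\hat c_t$ are integers of the stated size. Each cell is thus defined by linear inequalities. If it contains $(p,\lambda)$, its interior contains $(p+\eta,\lambda+\eta)$ for all small $\eta>0$. Only the number of cells remains to be bounded.

Take two shots, and let $x_t$ and $y_t$ be the differences of their $p_t$ and of their $\lambda_t$. By monotonicity in (5), $y_t-y_{t-1}$ is zero or has the sign of $x_t$. Likewise, $x_{t+1}-x_t$ is zero or has the sign of $y_t$. Thus, once the two current differences are both nonnegative, or both nonpositive, they remain so.

We claim that, ignoring zeros, the sequence

$$y_m,\ y_{m+1},\ \dots,\ y_{m'},\ x_{m'},\ \dots,\ x_{m+1},\ x_m\tag{9}$$

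changes sign at most once. This is clear unless the initial differences have strictly opposite signs, say $x_m>0>y_{m-1}$. In that case there are three possibilities:

- these signs persist throughout;
- $y$ first becomes nonnegative, after which both differences stay nonnegative;
- $x$ first becomes nonpositive, after which both stay nonpositive.

In each case, (9) consists of nonpositive terms followed by nonnegative ones. This proves the claim.

Order the tests according to the position of their variables in (9). For any three tests, the outcomes (true, false, true) and (false, true, false) cannot both occur, since the two shots would produce the signs $+,-,+$ in (9). The Sauer–Shelah lemma [13] states that a family of binary vectors of length $N$ in which no three coordinates take all eight patterns has at most $1+N+\binom N2$ members. Hence there are $O(L^2)$ cells. ∎

## 4 Re-solving the economic dispatch problem

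**Theorem 1.** *In the model of Section 2, for every integer $B\in[1,n]$ there is a deterministic algorithm with preprocessing time $\tilde O(nB)$ that performs Update in $\tilde O(B^2)$ time, and Value and Output in $\tilde O(n/B)$ time, in the worst case. For $B=\lceil n^{1/3}\rceil$, every operation takes $\tilde O(n^{2/3})$ time.*

We prove the theorem by constructing the algorithm in three stages.

**Fast shots.** For each dyadic interval $I$ of length at most $B$, store its cells, their formulas from Proposition 3, and a point-location structure. A point on a boundary is assigned to a cell by an infinitesimal move in direction $(1,1)$.

Suppose $I$ has halves $I_1$ and $I_2$. The images under $\Psi_{I_1}$ of the cells of $I_1$ partition the plane into convex polygons. Overlay this partition with the cells of $I_2$. The resulting polygons are exactly the images under $\Psi_{I_1}$ of the cells of $I$, and the formulas for $I$ follow by composition.

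By Proposition 3 and Euler's formula, all these partitions have $O(|I|^2)$ vertices and edges. A planar overlay of total input and output size $N$ takes $O(N\log N)$ time [3, Chapter 2]. So does preprocessing for point location in $O(\log N)$ time [12]. Hence $I$ is built from its halves in $\tilde O(|I|^2)$ time.

All stored intervals are therefore built in $\tilde O(nB)$ time, and those affected by an update are rebuilt in $\tilde O(B^2)$ time. An interval of length $L$ is a disjoint union of $O(1+L/B+\log B)$ stored ones. We thus obtain the final state and the cost of any shot of length $L$ in $\tilde O(1+L/B)$ time. End periods modified by (3) are simulated directly. We keep a second copy of this structure for the time-reversed instance.

**Splitting a subproblem.** Fix a subproblem on $[h,k]$, of length $L$, and a period $m\in[h,k]$. Let $\hat G_m$ be the time-reversed analogue of $G_m$, covering periods $h,\dots,m$. Then $Z(h,k)$ is the minimum of

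$$\Phi=G_m+\hat G_m-g^m.$$

Let $v^*$ be its least minimizer. We have $|v^*|\le nU$, since otherwise all outputs would violate their bounds on the same side, and a common shift would lower the cost.

Put $Q=2nU$. By induction in (6), each $G_t'$ is piecewise affine with integer coefficients and slopes at most $2U(k-t+1)$, and its breakpoints have denominators at most $Q$. Indeed, the point $q$ in (6) is a breakpoint or the zero of an affine piece with positive slope, and all shifts are integers. The pieces of $\Phi'$ also have integer coefficients and slopes at most $Q$. Hence $v^*$ has denominator at most $Q$. For piecewise-linear costs the same induction shows that $v^*$ is an integer.

The split is computed as follows.

1. *Evaluate derivatives.* If $v$ has denominator $d$, then $G_m'(v)$ is a multiple of $1/d$ of absolute value at most $nM$. By Proposition 2(i), binary search finds it exactly with $O(\log(dnM))$ shots. The same holds for $\hat G_m'(v)$, and hence for $\Phi'(v)$.

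2. *Find $v^*$.* Bisect on the condition $\Phi'(v)\ge0$ until the remaining interval is shorter than $1/(2Q^2)$. It contains only one fraction with denominator at most $Q$, which is recovered by continued fractions.

3. *Find the first zero multiplier.* Let $d$ be the denominator of $v^*$, and let $\lambda=-G_m'(v^*)$. Along the shot from $(v^*,\lambda)$, every $\lambda_s$ is a multiple of $1/d$. The shot from $(v^*,\lambda-1/(2d))$ therefore has the same outputs up to the first period $t$ with $\lambda_t=0$. Its outputs are strictly smaller from period $t+1$ on, by the monotonicity used in Proposition 3. Binary search on the length of the two shots finds $t$. The reversed structure gives the corresponding period $s\le m$.

Proposition 2(ii), applied in both directions, now gives

$$Z(h,k)=Z(h,s-1)+\kappa+Z(t+1,k).\tag{10}$$

Here $\kappa$ is the cost of the two shots on $[s,t]$, with period $m$ counted once. The split takes $\tilde O(1+L/B)$ time. Steps 1 and 2 alone answer Output$(h,k,m)$.

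**Optimal values.** Store the values of all $O(nB)$ subproblems of length at most $B$. Computed in order of increasing length by (10), each takes $\tilde O(1)$ time. An update affects $O(B^2)$ of them. These are recomputed in the same order, after the shooting structures have been rebuilt.

To answer Value$(h,k)$, apply (10) recursively with $m$ the middle period, stopping at stored subproblems. The recursion has depth $O(\log n)$. At each depth, the intervals being split are disjoint and longer than $B$, so together they cost $\tilde O(n/B)$.

Fully expanded, an answer is a sum of at most $n$ terms $\kappa$. For piecewise-linear costs these are integers. Otherwise we round each to a common grid of spacing at most $\varepsilon/n$. Rounded values never influence a split, so the total error is at most $\varepsilon$. The gap in Proposition 1 then decides feasibility. This proves Theorem 1. ∎

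For linear costs the stored information can be made one-dimensional.

**Theorem 2.** *If all costs have the form $f^t(p)=b_tp$, then Update and Value can be performed deterministically in $\tilde O(n^{1/2})$ worst-case time, after $\tilde O(n)$ preprocessing.*

*Proof.* Absorb (3) into the bounds. Put $S_t=b_1+\dots+b_t$ and

$$\psi_t(y)=\max\{l^ty,\ u^ty\},\qquad \varphi_t(y)=\max\{\Delta_+^ty,\ -\Delta_-^ty\}.$$

Attach the multiplier $\nu_t+S_t$ to the increment $p_{t+1}-p_t$. By linear programming duality, the negative of the optimal value is

$$\min_\nu\ \sum_{t=h}^k\big(\psi_t(\nu_t-\nu_{t-1})+\varphi_t(\nu_t+S_t)\big),\qquad \nu_{h-1}=-S_{h-1},\quad \nu_k=-S_k.\tag{11}$$

Problem (11) is unbounded exactly when $(ED_{hk})$ is infeasible.

For a threshold $\theta$, let $\eta_t\in\{0,1\}$ indicate whether $-S_t\ge\theta$. For binary vectors $\xi$ with $\xi_{h-1}=\eta_{h-1}$ and $\xi_k=\eta_k$, define

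$$E_\theta(\xi)=\sum_{t=h}^k\big(\psi_t(\xi_t-\xi_{t-1})+\varphi_t(\xi_t-\eta_t)\big).$$

By positive homogeneity, the objective of (11) equals $\int E_\theta(\xi^\theta)\,d\theta$, where $\xi_t^\theta$ indicates whether $\nu_t\ge\theta$.

On each of the two tails $|\theta|>nU$, the vector $\eta$ is constant and $E_\theta(\eta)=0$. If $\min E_\theta<0$ on a tail, then (11) is unbounded. Suppose this does not happen. Each term of $E_\theta$ is a convex function of a difference, so $E_\theta$ is jointly submodular in $(\xi,\eta)$. Its least minimizer is therefore nonincreasing in $\theta$ [14]. These nested minimizers define an integer optimal solution $\nu$ with entries in $[-nU,nU]$, and (11) equals $\int_{-nU}^{nU}\min E_\theta\,d\theta$.

For each dyadic interval $I=[m,m']$ of length at most $\sqrt n$, store its sum of prices. Also store the $2\times2$ table of its least contribution to $E_\theta$, given $\xi_{m-1}$ and $\xi_{m'}$. As a function of $\theta+S_{m-1}$, this table depends only on the data in $I$, and it is a step function with $O(|I|)$ steps. The table and its running integrals are computed from the halves of $I$ in $\tilde O(|I|)$ time. This gives the preprocessing and update bounds.

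For a query, partition $[h,k]$ into its end periods and $O(\sqrt n)$ stored intervals. A two-state dynamic program over their tables tests the two tails.

Next find $\nu$ at all interval boundaries by simultaneous bisection of the integers in $[-nU,nU]$. In each round, take a maximal run of consecutive boundaries that have the same range of candidate values. At the middle threshold of that range, the values of $\xi$ just outside the run are already known. The two-state dynamic program finds the least minimizer on the run, and so halves each of its ranges. There are $O(\log(nU))$ rounds, each costing $\tilde O(\sqrt n)$.

Finally, given $\nu$ at its two boundaries, each interval contributes at most three integrals of its table entries. ∎

## 5 Lower bounds

We use two standard hypotheses, each asserted for every $\delta>0$.

- **Combinatorial 4-clique** (see [11]). No combinatorial algorithm detects a 4-clique in an $N$-vertex graph in $O(N^{4-\delta})$ time.
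- **Online Matrix-Vector (OMv)** [9]. No algorithm multiplies an $N\times N$ Boolean matrix by $N$ vectors, returning each product before receiving the next vector, in $O(N^{3-\delta})$ total time.

As usual, "combinatorial" is an informal restriction that excludes fast matrix multiplication and similar algebraic methods. The algorithms of Section 4 are combinatorial. The precise content of the next theorem is a black-box reduction with running time (14).

**Theorem 3.** *Consider instances with time-invariant bounds, $\Delta_+^t=\Delta_-^t=1$, costs with at most two linear pieces, and $U=n^{O(1)}$. Fix $\gamma\in(0,1)$ and $\delta>0$. Under the combinatorial 4-clique hypothesis, no combinatorial algorithm with polynomial preprocessing achieves either of these amortized bounds:*

*(a) $O(n^{2\gamma-\delta})$ per price update and $O(n^{1-\gamma-\delta})$ per Value query;*

*(b) $O(n^{2/3-\delta})$ per operation, when the only operations are price updates and Value$(1,n)$.*

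Part (a) matches Theorem 1 with $B=\lceil n^\gamma\rceil$, for every $\gamma$. We first construct a dispatch problem whose optimal values contain a matrix product.

Let $X$ and $Y$ be binary $\rho\times\mu$ matrices, and let $A\subseteq\{1,\dots,\rho\}$ be a set of *active* rows. Put $e=2\mu\rho+1$, and number the periods from $-\mu$ to $e+\mu+1$, so that $n=2\mu\rho+2\mu+3$. Set $K=4n^2$ and $W=8\mu K$. All ramp limits are 1, all lower bounds are 0, and all upper bounds, including (3), are $(2\mu+2)K$.

Periods $1,\dots,e-1$ form $\rho$ consecutive *rounds*. Each has $\mu$ *kink periods* followed by $\mu$ *ramp periods*. Assign a level $v_t$ to each of these periods as follows. In an active round $r$, the $j$-th ramp period has level $jY_{rj}$ and the kink periods have level 0. In an inactive round, all these levels are lowered by $\mu$. Put $v_0=0$.

The costs are the following.

- Each period $t<e$ has a linear term $b_tp$. Here $b_t=2K$ for $t<0$, $b_0=K$, and $b_t=2K(v_{t-1}-v_t)$ for $t\ge1$.
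- The $i$-th kink period of round $r$, denoted $t(r,i)$, has the additional term $w_{ri}\max\{0,\,p-2iK\}$. Here $w_{ri}=1+X_{ri}-X_{r-1,i}\in\{0,1,2\}$, with $X_{0i}=0$.
- Period $e$ has cost $Wp$.
- For $0\le i\le\mu$, period $e+1+i$ has cost $2W\max\{0,\,(2i+1)K-p\}$.

Activating or deactivating a round changes at most two prices.

For $0\le i,j\le\mu$, we define a value $V(i,j)$ in two versions. In version (a), it is the optimal value on $[-j,\,e+1+i]$. In version (b), the negative periods are deleted. Two price updates set $b_0=(2j+1)K$ and change the cost of period $e$ to $(W+2W(\mu-i))p$. Then $V(i,j)$ is the optimal value on the whole horizon.

**Proposition 4.** *In both versions, for $1\le i,j\le\mu$,*

$$V(i,j-1)-V(i,j)-V(i-1,j-1)+V(i-1,j)\ \equiv\ 2\sum_{r\in A}(r+X_{ri})Y_{rj}\pmod K.\tag{12}$$

*Proof.* We solve the problem defining $V(i,j)$ without the output bounds, and check them afterwards. Let $h$ be its first period. Write $P=p_e$, $d_s=p_{s+1}-p_s$ and $S_s=\sum_{t=h}^s b_t$. Summation by parts gives

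$$\sum_{t=h}^{e-1}b_tp_t=PS_{e-1}-\sum_{s=h}^{e-1}S_sd_s.\tag{13}$$

For $s\ge0$ we have $S_s=K(2(j-v_s)+1)$, and for $s<0$ we have $S_s\ge2K$. Thus $|S_s|\ge K$, whereas the kink weights sum to less than $K$. For every fixed $P$, it is therefore optimal to take

$$d_s=\sigma_s(j):=\operatorname{sign}S_s.$$

The resulting cost of the periods before $e$ has Lipschitz constant less than $(4\mu+2)K\le W$ as a function of $P$.

Let $T_i(P)$ be the least cost of the periods from $e$ onward. By convexity and (F2), it is linear between consecutive integers. At integers, $T_i(P)-WP$ is a multiple of $2W$. All slopes of $T_i$ are therefore odd multiples of $W$.

If $P>(2i+1)K+\mu+1$, all outputs from period $e$ onward exceed $(2i+1)K$. In either version, lowering them together reduces their cost. If $P<(2i+1)K-\mu-1$, raising them together reduces it. Hence $T_i$ has a unique minimizer $P_i$, which is an integer within $\mu+1$ of $(2i+1)K$. By the Lipschitz bound above, $P=P_i$ is optimal for the whole problem, whatever $j$ and $A$ are.

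All outputs of this solution are within $2n<K$ of $(2i+1)K$. So the output bounds hold, and the kink term of period $t(r,i')$ is on its increasing piece exactly when $i'\le i$. The outputs up to period $e$ are integers, so all other cost terms are multiples of $K$. Consequently

$$V(i,j)\equiv\sum_{i'\le i}\ \sum_{r'=1}^{\rho}w_{r'i'}\Big(P_i-\sum_{s=t(r',i')}^{e-1}\sigma_s(j)\Big)\pmod K.$$

For $s,j\ge1$, the difference $\sigma_s(j)-\sigma_s(j-1)$ is 2 if $v_s=j$, and 0 otherwise. The equality $v_s=j$ holds exactly at the $j$-th ramp period of an active round $r$ with $Y_{rj}=1$. That period follows $t(r',i')$ exactly when $r'\le r$. Since $\sum_{r'\le r}w_{r'i'}=r+X_{ri'}$, we obtain

$$V(i,j-1)-V(i,j)\equiv2\sum_{i'\le i}\sum_{r\in A}(r+X_{ri'})Y_{rj}\pmod K.$$

Subtracting the same congruence for $i-1$ proves (12). ∎

*Proof of Theorem 3.* The right side of (12) lies in $[0,K)$, so the congruence determines it. The sums $\sum_{r\in A}rY_{rj}$ take $O(\rho\mu)$ time in total. Thus, for any new set $A$, we obtain all the numbers

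$$c_{ij}=\sum_{r\in A}X_{ri}Y_{rj}$$

with $O(\rho)$ price updates, $O(\mu^2)$ evaluations of $V$, and $O(\rho\mu+\mu^2)$ further work.

Suppose that preprocessing takes $O(n^c)$ time, where $c\ge1$. Given a graph on $N$ vertices, put $n_0=N^{1/c}$, $\mu=\lceil n_0^\gamma\rceil$ and $\rho=\lceil n_0^{1-\gamma}\rceil$. Then $n=\Theta(n_0)$, and one instance is preprocessed in $O(N)$ time.

Partition the vertices into groups of size $\mu$, and separately into groups of size $\rho$, padding with isolated vertices. Consider each triple $(I,J,R)$ of groups, with $I$ and $J$ from the first partition and $R$ from the second. Build the instance in which $X$ and $Y$ record adjacency from $R$ to $I$ and to $J$.

For each vertex $z$ in turn, let $A$ be its set of neighbors in $R$, and compute all $c_{ij}$. There is a 4-clique consisting of $z$ and one vertex from each of $I,J,R$ exactly when $c_{ij}>0$ for some adjacent $i\in I$ and $j\in J$ that are both neighbors of $z$.

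There are $O(N^3/(\mu^2\rho))$ triples. If an update takes amortized time $t_u$ and an evaluation of $V$ takes $t_q$, the total time is

$$O\Big(N^4\Big(\frac{t_u}{\mu^2}+\frac{t_q}{\rho}+\frac1\mu+\frac1\rho\Big)\Big).\tag{14}$$

Under (a), this is $O(N^{4-\min\{\delta,\gamma,1-\gamma\}/c})$, contrary to the hypothesis. For (b), take $\gamma=1/3$ and use version (b), in which an evaluation of $V$ takes three operations. The same bound follows. ∎

A simpler use of (13) gives a lower bound for all algorithms. It covers the case, singled out in [7], in which only the linear cost coefficient depends on time.

**Theorem 4.** *Fix $a\in\{0,1\}$. Consider instances with $f^t(p)=ap^2+b_tp$, time-invariant bounds, ramp limits 1 and $U=n^{O(1)}$. Under OMv, no algorithm with polynomial preprocessing performs price updates and Value$(1,n)$ in amortized time $O(n^{1/2-\delta})$ for a fixed $\delta>0$.*

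*Proof.* Let $Y$ be a binary $\mu\times\mu$ matrix and $A$ a set of active rows. Put $n=\mu^2+1$ and $K=5n^3$, and let the outputs range over $[0,2n]$. The first $n-1$ periods form $\mu$ rounds of $\mu$ ramp periods, with levels $v_t$ defined as before.

For $0\le j\le\mu+1$, choose the prices whose partial sums are $S_t=K(j-v_t)$ for $t<n$ and $S_n=0$. Changing $j$, or switching one round, takes two price updates.

Every sequence of increments in $[-1,1]$ is feasible from $p_1=n$. By summation by parts, the minimum of the linear part of the cost is therefore $-KD(j)$, where

$$D(j)=\sum_{t<n}|j-v_t|.$$

The quadratic part lies in $[0,4n^3]$, so the answer to Value$(1,n)$ determines $D(j)$. For $1\le j\le\mu$,

$$D(j+1)-2D(j)+D(j-1)=2\,|\{t:v_t=j\}|=2\sum_{r\in A}Y_{rj}.$$

Thus $O(\mu)$ operations multiply $Y^{\mathsf T}$ by a Boolean vector.

If preprocessing takes $O(n^c)$ time with $c\ge1$, divide an $N\times N$ matrix into square tiles of side $\mu=\lceil N^{1/(2c)}\rceil$, and use one instance per tile. We may assume $\delta\le1/2$. Preprocessing and $N$ online products then take $O(N^3/\mu^2+N^3/\mu^{2\delta})$ time, contradicting OMv. ∎

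## 6 Conclusions

Ramp-constrained dispatch can be re-solved in sublinear worst-case time after a change to one period. Under the stated hypotheses, the best exponent is $1/2$ for linear costs. For combinatorial algorithms it becomes $2/3$ as soon as each cost may have one breakpoint. Beyond that point, quadratic pieces and the time-varying bounds and ramp limits of [7] do not raise the exponent.

Three limitations should be noted.

- **Purely quadratic costs.** The construction for Theorem 3 needs breakpoints. For costs $ap^2+b_tp$, our results place the exponent between $1/2$ and $2/3$ without determining it.
- **Algebraic methods.** Theorem 3 does not exclude an improvement based on fast matrix multiplication. Under OMv, no such method can go below exponent $1/2$.
- **Commitment decisions.** Theorems 3(b) and 4 also apply to (1UC), since a large negative fixed cost keeps the unit on throughout. Theorems 1 and 2 concern only the dispatch problems, and we do not obtain a sublinear update time for (1UC) itself.
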